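# Proper Private Online Learning against an Adaptive Adversary: Nearly Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private online learning of a class with Littlestone dimension $d$ in the realizable setting, against an adaptive adversary. Li, Wang and Ye (2025) gave an improper learner with $O(2^{2^{O(d)}}(\log T+\log(1/\delta))/\varepsilon)$ mistakes in $T$ rounds, and asked whether a proper learner can have a polylogarithmic mistake bound. We give a proper learner with $2^{O(d)}(\log^2T\,(\log\log T)^3+\log(1/\delta))/\varepsilon$ expected mistakes. This answers their question and removes one exponential in $d$. We also prove that the second logarithm is unavoidable: proper private learners can be forced to make $\Omega(d\log^2T/\varepsilon)$ mistakes. For fixed $d\ge2$ and $\delta\le1/T$, our bounds determine the worst-case rate up to a factor of $(\log\log T)^3$.

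## 1 Introduction

A model that is retrained as data arrive is published many times, and later data may depend on what has been published. Differential privacy (DP) (Dwork et al., 2006) asks that the whole sequence of models reveal little about any one example.

Whether a binary class can be learned under this constraint is decided by its Littlestone dimension $d$. This was shown for PAC learning by Alon et al. (2022) and for online learning by Golowich and Livni (2021). Against an adaptive adversary, Li, Wang and Ye (2025) obtained the mistake bound
$$O\!\left(2^{2^{O(d)}}(\log T+\log(1/\delta))/\varepsilon\right).$$

Their theorem has two limitations. It is doubly exponential in $d$, and its learner is improper, meaning that the published hypotheses need not belong to the class. Their proper learner only guarantees $\tilde O_d(T^{3/4})$ mistakes. Without privacy, proper learners achieve polylogarithmic bounds (Daskalakis and Golowich, 2022), and the optimal rate is $\Theta(d\log T)$ (Chase and Mehalel, 2026). Thus privacy alone costs $\log T$, and so does properness alone. What do they cost together?

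### 1.1 Our Contributions

Throughout, $0<\varepsilon\le1$, $0<\delta<1$, $d\ge1$ and $T\ge16$. We first give a proper learner.

**Theorem 1.1.** *Every class of Littlestone dimension $d$ has a proper $(\varepsilon,\delta)$-differentially private online learner whose expected number of mistakes against any realizable adaptive adversary is at most*
$$2^{O(d)}\cdot\frac{\log^2T\,(\log\log T)^3+\log(1/\delta)}{\varepsilon}.$$

This bound has one more factor of $\log T$ than the improper bound of Li, Wang and Ye. Our second result shows that every proper learner must pay it.

**Theorem 1.2.** *There is an absolute constant $C$ with the following property. For every $d\ge2$ there is a class of Littlestone dimension at most $d$ such that, whenever $T\ge(Cd/\varepsilon)^{10}$ and $\delta\le1/T$, every proper $(\varepsilon,\delta)$-differentially private online learner makes*
$$\Omega\!\left(\min\left\{T,\ \frac{d\log^2T+\log(1/\delta)}{\varepsilon}\right\}\right)$$
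*expected mistakes against some realizable adaptive adversary.*

For fixed $d\ge2$ and $\varepsilon$, and with $\delta=T^{-2}$, the worst-case rates are as follows.

| Learner | Mistakes | Source |
|---|---|---|
| Proper, not private | $\Theta(\log T)$ | Chase and Mehalel (2026) |
| Private, improper | $\Theta(\log T)$ | Li, Wang and Ye (2024, 2025) |
| Private and proper | $\tilde\Theta(\log^2T)$ | Theorems 1.1 and 1.2 |

For finite domains our method also gives pure DP (Corollary 3.4). We make no claim of computational efficiency.

### 1.2 Related Work

Lyu (2026) gave an improper private online learner with a mistake bound polynomial in $d$ against oblivious adversaries. He suggested that his techniques should give $2^{O(d)}$ against adaptive ones. Lower bounds of order $\log T$ are due to Cohen et al. (2024), Dmitriev et al. (2024) and Li, Wang and Ye (2024), and Sanyal (2026) treats larger $\delta$. Our lower bound combines the idea of packing over time from these works with the classical harmonic-sum bound for point functions.

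Proper learning of a finite class is a form of prediction from experts. With many experts and unrestricted losses, an adaptive adversary can force private regret polynomial in $T$, even in the realizable case (Asi et al., 2023; see also Li and Ye, 2026). We exploit the fact that a Littlestone class produces few distinct loss vectors.

Several of our tools come from earlier work.

- Charging an example only for the selections it takes part in goes back to Gupta et al. (2010) and Kaplan et al. (2021). Making a one-sided guarantee two-sided by subsampling is due to Ghazi et al. (2024).
- Sanitization with relative error by multiplicative updates was developed by Ghazi et al. (2025), following Hardt and Rothblum (2010). Our version draws the entire update sequence with one exponential mechanism (McSherry and Talwar, 2007).
- Our promotion rule is modeled on Winnow (Littlestone, 1988) and online set cover (Alon et al., 2009). We also use the binary mechanism (Dwork et al., 2010; Chan et al., 2011).
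- The rank in Section 3.3 and its use as an exponential weight are variants of those of Moran and Yan (2026). They are related to the irreducibility technique of Ghazi et al. (2021a) and Lyu (2026). Ghazi et al. (2021a) also obtain properness through a minimax argument.
- Building public experts from privately released points follows Li, Wang and Ye (2025).

## 2 Preliminaries

### 2.1 Online Learning

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. In round $t\in[T]$ the learner outputs $h_t$ and the adversary simultaneously chooses $z_t=(x_t,y_t)$. The learner errs if $h_t(x_t)\ne y_t$, and it is *proper* if $h_t\in\mathcal H$ always. An *adaptive* adversary knows the learner's algorithm and $h_1,\dots,h_{t-1}$. It is *realizable* if the final stream is always consistent with some member of $\mathcal H$.

The Littlestone dimension $\mathrm{Ldim}(\mathcal H)$ is the largest depth of a complete binary tree, with nodes labeled by points, all of whose paths are realized by $\mathcal H$. It equals the optimal deterministic mistake bound (Littlestone, 1988).

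### 2.2 Differential Privacy

We use the same definition as Li, Wang and Ye (2025), which is due to Jain et al. (2023). In one adaptively chosen challenge round, the adversary submits two examples $z^{(0)},z^{(1)}$, and the learner receives $z^{(b)}$ for a hidden bit $b$. Let $P_b$ be the law of the adversary's view, which consists of its coins and all outputs.

**Definition 2.1.** A learner is $(\varepsilon,\delta)$-*differentially private* if $P_0(O)\le e^\varepsilon P_1(O)+\delta$ for every adversary, realizable or not, and every event $O$.

Our algorithms are designed for a one-sided notion. Allow the stream to contain blanks $\bot$, on which no mistake is counted. A learner is $(c,\delta)$-*insertion private* if $P_0(O)\le e^cP_1(O)+\delta$ for all adversaries with $z^{(1)}=\bot$.

**Lemma 2.2** (after Ghazi et al., 2024). *Keep each example independently with probability $q=\varepsilon/300$, replace the others by blanks, and run a $(5,\delta)$-insertion private learner, where $\delta\ge0$. The resulting learner is $(\varepsilon,\delta)$-differentially private. Its expected number of mistakes is $1/q$ times the expected number on the kept examples.*

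To prove insertion privacy, fix the adversary's coins and record every random outcome of the learner in a *transcript*. A step *charges* an example $g$ if inserting that example multiplies the conditional probability of the realized outcome by at most $e^g$. If the charges to each example sum to at most $c$ on every transcript, then the learner is $(c,0)$-insertion private.

We use two kinds of steps on a dataset $S$. In both, the parameters $\pi$, $\lambda$ and $g\ge0$ are determined by the preceding transcript.

- A **draw** selects $o$ with probability proportional to $\pi(o)\exp(\sum_{z\in S}g(o,z))$. It charges $g(o,z)$ to $z$, since an insertion cannot decrease the normalizer.
- A **test** fires with probability $\min\{1,\exp(\sum_{z\in S}g(z)-\lambda)\}$. It charges $g(z)$ if it fires, and nothing otherwise.

## 3 A Proper Private Online Learner

We first treat a finite public set $\mathcal F$ of at most $N$ functions, called experts, where $N\ge2$. The *error set* of an example is the set of experts that misclassify it. Suppose that there are at most $Q/T$ distinct error sets, with $Q\ge N$, and put $\kappa=\ln Q$. Fix an integer $K$ such that
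$$3\le K\le Q,\qquad K\ge C\kappa\ln^3K,\tag{1}$$
where $C$ is a sufficiently large absolute constant. Let $D=\lceil20\log_2K\rceil+1$. In our application, both $\ln N$ and $\kappa$ are $O_d(\log T)$.

A natural plan is to run exponential weights on sanitized losses. To reach about $\kappa\ln N$ mistakes, we must overcome two obstacles.

- Sanitizing the losses of all experts at once incurs an error of about $\kappa\ln N$. Paying this for each of $\ln N$ halvings gives a third logarithm.
- The adversary can concentrate errors on a tiny set of experts. The learner must then update many times before making noticeable progress, and a binary mechanism over all these updates costs further logarithms.

We address them with the following two techniques.

**Accuracy proportional to progress.** While the total weight falls by a factor $e^r$, we can ignore a set of experts of mass about $e^{-2r}$. Our sanitizer has error about $\kappa r$ outside such a set, so its errors can be paid for by progress.

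**Temporary suspension.** We react quickly to concentrated errors by suspending far more experts than necessary. When too many are suspended, we pass the data to a more selective level and lift the suspensions. Only $O(\log\kappa)$ levels are needed.

### 3.1 Sanitization with Relative Error

An *item* is a subset of $\mathcal F$ tagged with a round. Each round creates at most $Q/T$ items, as determined by the transcript. A non-blank example *marks* one item of its round, and only the marks are private. For weights $w$ on items, write $w(f)=\sum_{a\ni f}w(a)$. All distributions $\mu$ passed to our procedures have full support on $\mathcal F$, and $\mu(a)$ denotes the mass of item $a$.

> **Algorithm 1: $\mathsf{Estimate}(\mu,\zeta)$**, for $0<\zeta\le1$, on a set of items with marked subset $S$.
>
> 1. A *word* $\omega$ is a finite sequence of letters $(f_j,\sigma_j)\in\mathcal F\times\{-1,1\}$. It defines weights $w_\omega$ as follows. All weights start at $1/Q$. Each letter $(f,\sigma)$ in turn multiplies the weight of every item containing $f$ by $e^{\sigma\zeta}$, then clips it to $[1/Q,3Q]$.
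> 2. Let $\Phi(\omega)=\sum_{a\in S}\ln(Qw_\omega(a))-\sum_aw_\omega(a)$.
> 3. Draw $\omega$ with probability proportional to $\exp\big(\Phi(\omega)/(3\kappa D)\big)\prod_j(\mu(f_j)/4)$.
> 4. Return the function $\hat c(f)=w_\omega(f)$.

**Lemma 3.1.** *$\mathsf{Estimate}$ charges each example at most $1/D$. Let $c(f)$ count the marked items containing $f$. For $\lambda\ge1$, set $\Delta=6\kappa D\lambda/\zeta$, and let $E$ be the set of experts that violate one of*
$$c(f)\le e^\zeta\hat c(f)+\Delta,\qquad \hat c(f)\le e^\zeta(c(f)+\Delta).\tag{2}$$
*Then $\mathbb E[\mu(E)]\le4e^{-\lambda}$.*

### 3.2 Learning with Finitely Many Experts

The next procedure spends at most $K$ expected mistakes to reduce the total weight by a constant factor. It stores items in levels $0,1,\dots,I$, which start empty. For $i\ge1$, let $F_i=K^{2^{i+2}}$, and let $I$ be the least $i\ge1$ with $F_i\ge Q$. Set
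$$R_i=\lceil2\kappa/\ln F_i\rceil,\qquad\eta_i=1/(IR_i),\qquad s=\min_f\mu(f).$$
A level $i\ge1$ keeps weights on the items it holds. It *suspends* the experts with $w(f)\ge1$, and its *load* is $\sum_aw(a)\mu(a)$. Level 0 initially suspends no expert.

> **Algorithm 2: $\mathsf{Phase}(\mu)$.** In each round:
>
> 1. Let $A$ be the set of experts suspended by no level. Output $f_t\sim\mu(\cdot\mid A)$.
> 2. The items of this round are the intersections of the error sets with $A$. The incoming example marks the item given by its own error set.
> 3. Let $M$ be the total mass of the items marked during this call. Stop with probability $\min\{1,e^{M-K/400}\}$.
> 4. Deliver the items of this round to level $I$.
>
> **On a delivery to level $i\ge1$:**
>
> 1. Give each delivered item weight $Q^{-2}$.
> 2. Perform $\lceil K^6/s\rceil$ *trials*. In a trial, draw $f\sim\mu$ and a uniform $\xi\in[0,1]$. Let $Y$ consist of the items $a\ni f$ at this level with $\xi\le s/\mu(a)$, and let $n_Y$ of them be marked. If $w(f)<1$, then with probability $\min\{1,F_i^{-6}e^{\eta_in_Y}\}$, *promote* all items of $Y$ by multiplying their weights by $F_i$.
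> 3. If the load exceeds $1/(4I)$, empty the level and deliver all its items to level $i-1$.
>
> **On the $j$-th delivery to level 0:**
>
> 1. If $j=K^{20}$, stop. Otherwise run $\mathsf{Estimate}(\mu,1)$ on the items of the last $j'$ deliveries, where $j'$ is the largest power of two dividing $j$.
> 2. The binary expansion of $j$ splits deliveries $1,\dots,j$ into at most $D$ intervals that have been estimated. Let $\hat c$ be the sum of their estimates.
> 3. Until its next delivery, level 0 suspends $\{f:\hat c(f)\ge K/10\}$. Stop if this set has mass more than $1/4$.

A trial includes an item with probability inversely proportional to its mass. This lets a single level handle items of all sizes.

By the *loss* of a procedure we mean the sum of its mistake probabilities, each conditioned on the past and on the current example. For any call, $L(f)$ is the number of examples received during the call that $f$ misclassifies. The guarantees below hold against every adaptive adversary, conditionally on the history before the call. Let $c_0=1/3200$.

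**Lemma 3.2.** *$\mathsf{Phase}(\mu)$ charges each example at most 3 and has loss at most $K$. The probability that it stops with $\mathbb E_{f\sim\mu}e^{-L(f)/K}>e^{-c_0}$ is at most $K^{-2}$.*

We chain phases by a binary recursion. Define
$$\theta_j=\frac{e^{2j/D}}K,\qquad r_j=\frac{c_0}2\left(1+(2-1/D)^j\right),$$
and let $j^\star$ be the least $j$ with $r_j\ge9\ln N$.

> **Algorithm 3: $\mathsf{Run}_j(\mu)$.** The procedure $\mathsf{Run}_0$ is $\mathsf{Phase}$. The procedure $\mathsf{Run}_{j+1}(\mu)$ is as follows.
>
> 1. Execute $\mathsf{Run}_j(\mu)$ until it stops.
> 2. Compute $\hat L=\mathsf{Estimate}(\mu,1/D)$ on those rounds, using the full error sets as items.
> 3. Let $\mu'(f)\propto\mu(f)\exp(-e^{1/D}\theta_j\hat L(f))$. Execute $\mathsf{Run}_j(\mu')$ on the following rounds, and stop when it does.

**Theorem 3.3.** *Assume (1). Started from the uniform distribution on $\mathcal F$, $\mathsf{Run}_{j^\star}$ charges each example at most 4 and has loss $O(K\ln N)$. The probability that it stops while some expert has $L(f)<K\ln N$ is at most $1/4$.*

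**Corollary 3.4.** *Suppose $\mathcal X$ is finite and $|\mathcal H|\ge2$, and let $Q=2|\mathcal X||\mathcal H|T$. Then $\mathcal H$ has a proper $(\varepsilon,0)$-differentially private learner with $O(\log|\mathcal H|\log Q\,(\log\log Q)^3/\varepsilon)$ expected mistakes against any realizable adaptive adversary.*

The proofs are in Appendix B.

### 3.3 Constructing Experts for a Littlestone Class

Write $\mathcal H[f,A]$ for the concepts that agree with a function $f$ on a set $A$. Let $k=\lceil CdT\ln T\rceil$ and
$$\bar{\mathcal H}=\{f:\mathcal H[f,A]\ne\emptyset\text{ whenever }|A|\le k\}.$$
This class contains $\mathcal H$. It has Littlestone dimension $d$, since a path of length $d+1$ involves at most $k$ points. Its members can be rounded to concepts.

**Lemma 3.5.** *For every $f\in\bar{\mathcal H}$ there is a finitely supported distribution $\nu_f$ on $\mathcal H$ such that $\Pr_{h\sim\nu_f}[h(x)\ne f(x)]\le1/T$ for all $x$.*

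Define the *rank* of $f\in\bar{\mathcal H}$ by
$$\mathrm{rk}(f)=\min_{|A|\le k}\big(2\,\mathrm{Ldim}(\mathcal H[f,A])+|A|\big)\in\{0,\dots,2d\}.$$
A finite set $U\subseteq\mathcal X$ partitions $\bar{\mathcal H}$ into *$U$-cells* according to the labels on $U$. Let $\mathrm{Top}(U)$ be the set of functions that have maximum rank within their $U$-cell. If $U\subseteq U'$, then $\mathrm{Top}(U)\subseteq\mathrm{Top}(U')$.

**Lemma 3.6.** $|\mathrm{Top}(U)|\le((|U|+1)(k+1))^d$.

Our experts will be $\mathrm{Top}(W)$ for a public set $W$. Once all of them have erred often, we enlarge $W$ so that it separates each of them from the target.

The class of disagreement sets $\{x:f(x)\ne g(x)\}$, for $f,g\in\bar{\mathcal H}$, has Littlestone dimension $d'=O(d)$ (Fact A.4). Set
$$\tau=2^{d'+1},\quad m=\tau T+1,\quad v=2^{d+1},\quad u=T+Tm(2m+1)^v,$$
$$N=((u+1)(k+1))^d,\quad\Gamma=3mN^2/\delta,\quad K^\star=\tau\ln(4mN^2\Gamma^{2d}).$$
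Let $\mathrm{dis}_S(f,g)$ count the examples of $S$ at which $f$ and $g$ differ.

> **Algorithm 4: $\mathsf{Separate}(W,\mathcal F,S)$.** Repeat $m$ times, then return $W$:
>
> 1. Let $U$ consist of $W$ and the points of $S$.
> 2. Among the pairs $(f,g)\in\mathcal F\times\mathrm{Top}(U)$ that agree on $W$, choose one with probability proportional to $\Gamma^{\mathrm{rk}(g)}\exp(\mathrm{dis}_S(f,g)/\tau)$.
> 3. Partition $\mathcal X$ by membership in the disagreement sets of the pairs chosen so far in this call. Add one point of each nonempty part to $W$, by a fixed rule.

A call adds at most $m(2m+1)^v$ points (Fact A.1). We make at most $T$ calls, so $|U|\le u$ and $|\mathrm{Top}(U)|\le N$ throughout.

**Lemma 3.7.** *Let $\emptyset\ne\mathcal F\subseteq\bar{\mathcal H}$, with $|\mathcal F|\le N$ and $|S|\le T$.*

1. *$\mathsf{Separate}$ charges an inserted example at most 1, except on a set of transcripts that has probability at most $\delta$ when the example is present.*
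2. *With probability at least $3/4$, all $f\in\mathcal F$ and $g\in\bar{\mathcal H}$ that agree on the returned set satisfy $\mathrm{dis}_S(f,g)<K^\star$.*

For the complete learner, take $Q=2T(N+1)^v$ and $K=\lceil\max\{C'\kappa\ln^3\kappa,\ K^\star/\ln N\}\rceil$, with $C'$ a sufficiently large constant.

> **Algorithm 5: Learner on a stream with blanks.** Start with $W=\emptyset$. Repeat the following *epoch* until the stream ends.
>
> 1. Execute $\mathsf{Run}_{j^\star}$ from the uniform distribution on $\mathcal F=\mathrm{Top}(W)$.
> 2. When it stops, set $W\leftarrow\mathsf{Separate}(W,\mathcal F,S)$, where $S$ holds the examples of this epoch.

**Theorem 3.8.** *If $K\le Q$, Algorithm 5 is $(5,\delta)$-insertion private and makes $O(dK\ln N)$ expected mistakes against any realizable adaptive adversary.*

Subsampling the stream and rounding each output gives Theorem 1.1. Appendix C contains the details.

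## 4 A Lower Bound for Proper Learners

Consider point functions, and suppose that $\ell$ points have not yet appeared as negative examples. A proper learner must either keep erring on old points or put mass about $1/\ell$ on some unseen point. The adversary waits until a carefully chosen time. From then on, it presents that point whenever the learner is about to give it mass $\Omega(1/\ell)$.

To end this attack, the learner has to abandon the point for good. That reveals when the attack began, among polynomially many possibilities, so privacy forces the learner to see $\Omega(\log T/\varepsilon)$ copies first. Each copy costs $\Omega(1/\ell)$ expected mistakes, and summing over $\ell$ gives the second logarithm.

The hard class has $d-1$ rows of point functions of every size. Its domain is $\{(n,\rho,i):n\ge2,\ \rho\in[d-1],\ i\in[n]\}$. For each $n\ge2$ and $\sigma\in[n]^{d-1}$, it contains the concept given by
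$$h_{n,\sigma}(n',\rho,i)=0\iff n'=n\text{ and }i\ne\sigma_\rho.\tag{3}$$
We prove Theorem 1.2 for this class in Appendix D.

## 5 Discussion and Future Work

Against an adaptive adversary, privacy and properness together cost $\tilde\Theta_d(\log^2T)$ mistakes, although each alone costs $\Theta_d(\log T)$. Our bounds leave two gaps.

**Iterated logarithms.** The factor $(\log\log T)^3$ comes from the depth of the recursions in Algorithms 2 and 3. We do not know whether it can be removed.

**Dependence on $d$.** The coefficient of $\log^2T$ is $2^{O(d)}$ in our upper bound and linear in our lower bound. We have not tried to optimize either.

## References

- N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. The online set cover problem. *SIAM J. Comput.*, 2009.
- N. Alon, M. Bun, R. Livni, M. Malliaris, S. Moran. Private and online learnability are equivalent. *J. ACM*, 2022.
- H. Asi, V. Feldman, T. Koren, K. Talwar. Private online prediction from experts: separations and faster rates. *COLT*, 2023.
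- P. Assouad. Densité et dimension. *Ann. Inst. Fourier*, 1983.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- T.-H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.
- Z. Chase, I. Mehalel. Optimal randomized proper online learning. arXiv:2609.21445, 2026.
- E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. *COLT*, 2024.
- C. Daskalakis, N. Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. *STOC*, 2022.
- D. Dmitriev, K. Szabó, A. Sanyal. On the growth of mistakes in differentially private online learning: a lower bound perspective. *COLT*, 2024.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
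- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. *STOC*, 2021a.
- B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Near-tight closure bounds for the Littlestone and threshold dimensions. *ALT*, 2021b.
- B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, S. Sachdeva. PREM: privately answering statistical queries with relative error. arXiv:2502.14809, 2025.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. *ICML*, 2024.
- N. Golowich, R. Livni. Littlestone classes are privately online learnable. *NeurIPS*, 2021.
- A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. *SODA*, 2010.
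- S. Hanneke, R. Livni, S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. *ICML*, 2023.
- H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. *COLT*, 2021.
- B. Li, W. Wang, P. Ye. The limits of differential privacy in online learning. *NeurIPS*, 2024.
- B. Li, W. Wang, P. Ye. Private online learning against an adaptive adversary: realizable and agnostic settings. arXiv:2510.00574, 2025.
- B. Li, P. Ye. Private online prediction from experts with small losses. arXiv:2610.29575, 2026.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
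- X. Lyu. Private learning of Littlestone classes, revisited. *STOC*, 2026.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- S. Moran, C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.
- A. Sanyal. Private online learning and prediction for Littlestone classes. arXiv:2610.06822, 2026.

## A Additional Preliminaries

**Fact A.1** (Sauer's lemma; Assouad, 1983). A class of Littlestone dimension $d$ has VC dimension at most $d$ and dual VC dimension less than $v=2^{d+1}$. Hence it induces at most $(n+1)^d$ labelings of $n$ points, and any $n$ of its members split the domain into at most $(n+1)^v$ parts.

**Fact A.2** (Blumer et al., 1989). Given a set system of VC dimension at most $d$, a finitely supported distribution, and $0<\alpha\le1/2$, there are $O((d/\alpha)\log(1/\alpha))$ points that meet every set of probability at least $\alpha$.

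**Fact A.3** (Hanneke, Livni and Moran, 2021). If the rows of a possibly infinite $0/1$ matrix $G$ form a class of finite Littlestone dimension, then $\inf_\nu\sup_P\mathbb E_{\nu\times P}G=\sup_P\inf_\nu\mathbb E_{\nu\times P}G$. Here $\nu$ and $P$ range over finitely supported distributions on rows and columns.

**Fact A.4** (Ghazi et al., 2021b). The symmetric differences of pairs from a class of Littlestone dimension $d\ge1$ form a class of Littlestone dimension $O(d)$.

**Fact A.5** (Littlestone, 1988). For a nonempty class $V$ of finite Littlestone dimension and any $x$, one of the two subclasses given by the label of $x$ has smaller dimension, where the empty class has dimension $-1$. Thus there is a function $\mathtt{SOA}_V$ such that $\{f\in V:f(x)\ne\mathtt{SOA}_V(x)\}$ has smaller dimension than $V$ for every $x$.

*Proof of Lemma 2.2.* Regard the sampling coins outside the challenge round as belonging to the adversary. Let $P'_0,P'_1,P'_\bot$ be the laws of the view when the inner learner receives $z^{(0)},z^{(1)},\bot$ in that round. Then $P_b=qP'_b+(1-q)P'_\bot$, so
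$$P_0(O)\le(1-q+qe^5)P'_\bot(O)+\delta\le\Big(1+\frac{qe^5}{1-q}\Big)P_1(O)+\delta\le e^\varepsilon P_1(O)+\delta.$$
The coin of round $t$ is independent of the output and the example of that round, which gives the claim about mistakes. ∎

## B Proofs for Sections 3.1 and 3.2

Since $D=O(\ln K)$, condition (1) makes $\kappa D^3/K$ smaller than any prescribed absolute constant. We use this throughout.

### B.1 Proof of Lemma 3.1

Put $\eta=1/(3\kappa D)$. The products $\prod_j(\mu(f_j)/4)$ sum to 2 over all words, and $\Phi$ is bounded, so the distribution is well defined. It is a draw whose charge is $\eta\ln(Qw_\omega(a))$. This lies between 0 and $\eta\ln(3Q^2)\le1/D$.

Let $G_\omega(f,\sigma)$ be the change in $\Phi$ when $(f,\sigma)$ is appended to $\omega$. The longer word has probability $\Pr[\omega]\cdot\frac{\mu(f)}4e^{\eta G_\omega(f,\sigma)}$. Distinct triples $(\omega,f,\sigma)$ give distinct words, so
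$$\mathbb E_\omega\,\mathbb E_{f\sim\mu}\sum_\sigma e^{\eta G_\omega(f,\sigma)}\le4.$$
By Markov's inequality, it suffices to prove (2) when both changes are at most $\lambda/\eta$. Note that $\Delta=2\lambda/(\eta\zeta)$.

If $\hat c(f)>Q$, the first inequality holds because $c(f)\le Q$. Otherwise, appending $(f,1)$ causes no clipping, and
$$G_\omega(f,1)=\zeta c(f)-(e^\zeta-1)\hat c(f).$$
The first inequality then follows from $e^\zeta-1\le\zeta e^\zeta$.

When $(f,-1)$ is appended, clipping restores at most $1/Q$ to each of at most $Q$ items. Hence
$$G_\omega(f,-1)\ge-\zeta c(f)+(1-e^{-\zeta})\hat c(f)-1.$$
The second inequality follows from $1-e^{-\zeta}\ge\zeta e^{-\zeta}$ and $\lambda/\eta\ge1$. ∎

### B.2 Proof of Lemma 3.2

**Privacy.** Items, weights and suspensions are functions of the transcript. The stopping rule in Step 3 is a test that fires at most once and charges at most 1.

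A trial charges an example $\eta_i$ only when its item is promoted. A promoted item had weight below 1, and it entered the level with weight $Q^{-2}$. It is therefore promoted at most $R_i$ times at level $i$. These charges sum to at most $\sum_iR_i\eta_i=1$.

Finally, each item enters at most $D$ calls of $\mathsf{Estimate}$, which charge at most 1 in total.

**Loss.** The load of a level equals $\mathbb E_{f\sim\mu}w(f)$, so it bounds the mass that the level suspends. Hence $\mu(A)\ge1-I/(4I)-1/4=1/2$ in every round. Step 3 surely stops once $M\ge K/400$, so $M\le K/400+1$ always. The loss is at most $2M\le K$.

It remains to prove progress. Let $c_i(f)$ count the marked items containing $f$ that level $i$ currently holds. (In this subsection $c_0(f)$ denotes this count at level 0, not the constant $c_0$.) Set $K_0=K/3$ and $K_i=6\ln F_i/\eta_i$ for $i\ge1$. We have $I\le D$ and $F_i\le\max\{K^8,Q^2\}\le Q^8$. Thus $K_i\le6I(2\kappa+\ln F_i)\le60D\kappa$ for $i\ge1$, and
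$$\sum_{i=0}^IK_i\le K-1.\tag{4}$$

We associate an *exceptional set* with each delivery.

- At a level $i\ge1$, it is $\{f:w(f)<1,\ c_i(f)\ge K_i\}$, evaluated just after the trials.
- At level 0, it is the union of the sets $E$ of Lemma 3.1, with $\lambda=45\ln K$, over the estimates being summed.

Let $\beta$ be the sum of the masses of all exceptional sets, and let $u_i$ be the number of deliveries to level $i$.

**Claim B.1.** *$\mathbb E\beta\le K^{-3}$ and $\mathbb Eu_0\le K^{16}$.*

*Proof.* Fix $i\ge1$. Let $P$ be the sum, over all marked items $a$, of $\mu(a)$ times the number of promotions of $a$ at level $i$ so far. Always $P\le R_iM\le K^2$.

Consider a trial. Condition on the past and on a drawn expert $f$ with $w(f)<1$, and put
$$p(f)=\min\{1,F_i^{-6}e^{\eta_ic_i(f)}\}.$$
An item $a\ni f$ lies in $Y$ with probability $s/\mu(a)$. For every $\xi$, the test fires with probability at most $p(f)$. So the expected increase of the load is at most
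$$\sum_{a\ni f}\frac s{\mu(a)}\,p(f)\,F_iw(a)\mu(a)\le F_i\,s\,p(f).\tag{5}$$

Suppose $c_i(f)\ge1$, and let $a^\star$ have the largest mass among the marked items at this level that contain $f$. With probability $s/\mu(a^\star)$, all these marked items lie in $Y$. The test then fires with probability exactly $p(f)$, and if it does, $P$ grows by at least $\mu(a^\star)$. Therefore
$$\text{the expected increase of }P\text{ is at least }s\,p(f).\tag{6}$$

Every $f$ with $c_i(f)\ge K_i$ has $p(f)=1$. By (6), a trial increases $P$ in expectation by at least $s$ times the current mass of $\{f:w(f)<1,\ c_i(f)\ge K_i\}$. This set only shrinks during the at least $K^6/s$ trials of a delivery. Summing over all trials, the exceptional sets of level $i$ have expected total mass at most $K^2/K^6=K^{-4}$.

At level 0 there are at most $K^{20}$ estimates, each used at most $K^{20}$ times. They contribute at most $4K^{40}K^{-45}$ in expectation. Hence $\mathbb E\beta\le IK^{-4}+4K^{-5}\le K^{-3}$.

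For the second bound, note that $p(f)=F_i^{-6}$ when $c_i(f)=0$. By (5) and (6), the expected increase of the load in a trial is at most $F_i$ times that of $P$, plus $sF_i^{-5}$. The initial weights of all delivered items add at most $1/Q$ to the load. Each delivery to level $i-1$ removes load more than $1/(4I)$ from level $i$. Consequently
$$\mathbb Eu_{i-1}\le4I\left(1/Q+F_iK^2+(K^6+1)F_i^{-5}\,\mathbb Eu_i\right).$$
As $F_i\ge K^8$, the bound $\mathbb Eu_i\le F_i^4$ implies $\mathbb Eu_{i-1}\le F_i^2$. We have $u_I\le T\le F_I^4$, and $F_i^2=F_{i-1}^4$ for $i\ge2$. Downward induction gives $\mathbb Eu_0\le F_1^2=K^{16}$. ∎

At level 0, the additive errors of the summed estimates total at most $6\kappa D^2\cdot45\ln K\le K/100$. By (2), every $f$ outside the current exceptional set satisfies
$$\hat c(f)\ge K/10\ \Rightarrow\ c_0(f)\ge K/50,\qquad\hat c(f)<K/10\ \Rightarrow\ c_0(f)\le K_0.\tag{7}$$

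Call a round a *hit* for $f$ if its marked item contains $f$. Let $\tilde L(f)\le L(f)$ be the number of hits, so that $M=\mathbb E_\mu\tilde L$.

**Claim B.2.** *On every transcript, $\mathbb E_\mu\min\{\tilde L,K\}\ge M-K\beta$.*

*Proof.* At the start of a round, every earlier item is held by exactly one level. Consider a hit for $f$ after its first $K$ hits. By (4), some level has $c_i(f)>K_i$ at the start of that round. Take the largest such $i$, and assign the hit to the latest delivery to level $i$.

Since $f$ was hit, it is not suspended. It therefore lies in the exceptional set of that delivery, by definition if $i\ge1$ and by (7) if $i=0$.

All items created since that delivery are held by levels above $i$. By the choice of $i$ and (4), $f$ has had at most $K-1$ earlier hits since the delivery. Thus a delivery is assigned at most $K$ hits for each expert in its exceptional set, and none for other experts. Averaging over $\mu$ proves the claim. ∎

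**Completing the proof.** We exclude three events.

- The event $\beta>1/1600$ has probability at most $1600K^{-3}$.
- The event $u_0=K^{20}$ has probability at most $K^{-4}$.
- Step 3 stops while $M<K/800$ with probability at most $Te^{-K/800}\le K^{-3}$.

Their total probability is at most $K^{-2}$. If none occurs, (7) shows that level 0 suspends mass at most $50M/K+\beta\le1/4$. The call can then stop only in Step 3, with $M\ge K/800$. Claim B.2 gives $\mathbb E_\mu\min\{L/K,1\}\ge1/1600$. Since $e^{-x}\le1-\min\{x,1\}/2$ for $x\ge0$, we obtain $\mathbb E_\mu e^{-L/K}\le1-1/3200\le e^{-c_0}$. ∎

### B.3 Proofs of Theorem 3.3 and Corollary 3.4

For $j\le D$ we have $r_j\ge2^jc_0/4$ and $\theta_j\le8/K$. Since $\ln N\le\kappa$, it follows that $2^{j^\star}=O(\ln N)$, $2^{j^\star}\le K$ and $j^\star\le D$. There are at most $2^{j^\star}$ phases, which gives the loss bound. An example enters one phase and at most $j^\star$ estimates of Algorithm 3, so its total charge is at most 4.

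For an estimate made by $\mathsf{Run}_{j+1}(\mu)$, apply Lemma 3.1 with $\lambda=2r_j+4\ln K$. By Markov's inequality,
$$\mu(E)\le e^{-2r_j}/K\tag{8}$$
except with probability $4K^{-3}$. With probability at least $1-K(K^{-2}+4K^{-3})\ge3/4$, all these estimates satisfy (8) and no phase fails in the sense of Lemma 3.2. On this event we show by induction that every call $\mathsf{Run}_j(\mu)$ that stops satisfies
$$\mathbb E_\mu e^{-\theta_jL}\le e^{-r_j}.\tag{9}$$

The case $j=0$ is Lemma 3.2. For the inductive step, let $L_1,L_2$ be the error counts in the two subcalls. Put
$$\phi=\exp(-e^{1/D}\theta_j\hat L),\qquad Z=\mathbb E_\mu\phi,\qquad\gamma=8\Delta/K=48\kappa D^2\lambda/K.$$
Outside $E$, the two inequalities in (2) give
$$\phi\le e^{\gamma}e^{-\theta_jL_1},\qquad e^{-\theta_{j+1}L_1}\le e^\gamma\phi.$$
The first, together with (9) for the first subcall, yields $Z\le\mu(E)+e^{\gamma-r_j}$. The second, together with (9) for the second subcall and (8), yields
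$$\mathbb E_\mu e^{-\theta_{j+1}(L_1+L_2)}\le\mu(E)+e^\gamma Z\,\mathbb E_{\mu'}e^{-\theta_jL_2}\le(1+2/K)\,e^{2\gamma-2r_j}.$$
Since $\lambda\le2r_j+4D$, condition (1) gives $2\gamma+2/K\le r_j/D+c_0/4$. Also $(2-1/D)r_j-c_0/4\ge r_{j+1}$. This proves (9) for $j+1$.

At the root, (9) implies $e^{-8L(f)/K}/N\le N^{-9}$ for every $f$. That is, $L(f)\ge K\ln N$. ∎

*Proof of Corollary 3.4.* Take $\mathcal F=\mathcal H$, $N=|\mathcal H|$ and $K=\lceil C'\kappa\ln^3\kappa\rceil$. If $K>Q$, a constant learner meets the bound. Otherwise restart $\mathsf{Run}_{j^\star}$ whenever it stops. Some expert never errs, so each call stops with conditional probability at most $1/4$. The expected number of calls is at most $4/3$, and the calls use disjoint rounds. Now apply Lemma 2.2 with $\delta=0$. ∎

## C Proofs for Section 3.3

*Proof of Lemma 3.5.* The matrix $G(h,x)=\mathbb I[h(x)\ne f(x)]$, for $h\in\mathcal H$, has Littlestone dimension $d$. Let $P$ be a finitely supported distribution on $\mathcal X$. By Fact A.2, some set $A$ of at most $k$ points meets every set $\{h\ne f\}$ of probability at least $1/(2T)$. The class $\mathcal H[f,A]$ is nonempty, and each of its members has $P(h\ne f)<1/(2T)$. By Fact A.3 the value of the game is at most $1/(2T)$, so some $\nu_f$ achieves $1/T$. ∎

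*Proof of Lemma 3.6.* Give every function $g:\mathcal X\to\{0,1\}$ a witness $A_g$ of at most $k$ points. If $g\in\bar{\mathcal H}$, take a set attaining its rank, so that $|A_g|\le2d<k$. Otherwise take a set with $\mathcal H[g,A_g]=\emptyset$.

Fix a $U$-cell and call its members of maximum rank *top*. Let $g$ be any function that has the cell's labels on $U$. We claim that at most one top function agrees with $g$ on $A_g$.

If $g\notin\bar{\mathcal H}$, there is none. Otherwise $g$ belongs to the cell. Suppose two top functions agree with $g$ on $A_g$ and differ at $x$. By Fact A.5, one of them, say $f$, satisfies
$$\mathrm{Ldim}(\mathcal H[f,A_g\cup\{x\}])\le\mathrm{Ldim}(\mathcal H[g,A_g])-1.$$
Then $\mathrm{rk}(f)\le\mathrm{rk}(g)-1$, which contradicts maximality.

We now show by induction on $j$ that a nonempty subset $V$ of the cell with $\mathrm{Ldim}(V)\le j$ has at most $(k+1)^j$ top functions. For $j=0$, $V$ is a singleton. For $j\ge1$, let $g=\mathtt{SOA}_V$, which has the cell's labels on $U$. All but at most one of the top functions in $V$ differ from $g$ somewhere on $A_g$. They therefore lie in at most $k$ subclasses of smaller dimension. The count is at most $1+k(k+1)^{j-1}\le(k+1)^j$.

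There are at most $(|U|+1)^d$ cells, which completes the proof. ∎

*Proof of Lemma 3.7.* We first show that, on every transcript, each $x\in\mathcal X$ lies in fewer than $\tau$ of the chosen disagreement sets. Suppose it lies in $A_1,\dots,A_j$, listed in order of choice. Let $x_i$ be the representative of the part containing $x$ that is added just after $A_i$ is chosen. Then $x_i\in A_{i'}$ for $i'\le i$. For $i'>i$ we have $x_i\notin A_{i'}$, since later pairs agree on $W$. The sets thus form $j$ thresholds, and binary search gives a shattered tree of depth $\lfloor\log_2j\rfloor$. Hence $j<2^{d'+1}=\tau$.

*Privacy.* Fix the preceding transcript, and let an insertion change $U$ to $U'\supseteq U$. Every old pair remains available and its weight does not decrease. So an old pair charges $1/\tau$ if it disagrees at the inserted point, and nothing otherwise. By the first paragraph, these charges sum to at most 1.

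A new pair $(f,g)$ has $g\in\mathrm{Top}(U')\setminus\mathrm{Top}(U)$. The $U$-cell of $g$ contains some $g'\in\mathrm{Top}(U)$ of larger rank. The pair $(f,g')$ is available, and its disagreement count differs from that of $(f,g)$ by at most one. So $(f,g)$ has probability at most $e/\Gamma$. Over $m$ iterations with at most $N^2$ pairs each, a new pair is chosen with probability at most $emN^2/\Gamma\le\delta$.

*Utility.* Call $(f,g)\in\mathcal F\times\bar{\mathcal H}$ *violating* if the pair agrees on the current $W$ and $\mathrm{dis}_S(f,g)\ge K^\star$. If such a pair exists, replacing $g$ by a top function of its $U$-cell gives an available pair of weight at least $e^{K^\star/\tau}$. The pairs with no disagreement on $S$ have total weight at most $N^2\Gamma^{2d}$. One of them is then chosen with probability at most $1/(4m)$.

By the first paragraph, at most $\tau T<m$ chosen pairs disagree anywhere on $S$. So some iteration chooses a pair with no disagreement. A pair that is violating at the end was violating in every iteration. A union bound shows that such a pair exists with probability at most $1/4$. ∎

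*Proof of Theorem 3.8.* By Fact A.1, there are at most $2(N+1)^v=Q/T$ error sets. Condition (1) holds when $C'$ is large. Each example belongs to one epoch, so Theorem 3.3 and Lemma 3.7 give $(5,\delta)$-insertion privacy.

Call a completed epoch *good* if all its experts made at least $K\ln N\ge K^\star$ errors and the conclusion of Lemma 3.7(2) holds. Call it *bad* otherwise. Given the past, an epoch is completed and bad with probability at most $1/2$.

Fix a transcript, and let $h^\star\in\mathcal H$ be consistent with its entire stream. After a good epoch, every expert of that epoch differs from $h^\star$ on the new set $W$. These experts include all top functions of the old cell of $h^\star$. The maximum rank in the cell of $h^\star$ therefore drops. It never rises, so there are at most $2d$ good epochs.

If $X\le T$ epochs are begun, it follows that $\mathbb EX\le2d+1+\mathbb EX/2$. Thus $\mathbb EX\le4d+2$. Each epoch has loss $O(K\ln N)$. ∎

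*Proof of Theorem 1.1.* The parameters satisfy
$$\ln N\le\kappa\le2^{O(d)}\log T,\qquad K^\star\le2^{O(d)}\log(T/\delta).$$
Hence
$$K\ln N\le2^{O(d)}\left(\log^2T\,(\log\log T)^3+\log(1/\delta)\right).$$
If $K>Q$, the claimed bound exceeds $T$ and a constant learner suffices.

Otherwise apply Lemma 2.2 to Algorithm 5, and replace each output $f_t$ by a fresh draw $h_t\sim\nu_{f_t}$. This is post-processing, so privacy is preserved, and the learner is proper. The adversary chooses $x_t$ without seeing the draw, so rounding adds at most one mistake in expectation. The total is $O(dK\ln N/\varepsilon)$. ∎

## D Proof of Theorem 1.2

The class (3) has Littlestone dimension at most $d$. To see this, predict 1 until the first mistake, which reveals $n$. Afterwards predict 0 exactly on the points with first coordinate $n$ that have not been seen with label 1. Each further mistake reveals a new coordinate of $\sigma$.

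Write $z^n_{\rho,i}=((n,\rho,i),0)$. For every $n$ and $\rho$, each concept errs on some $z^n_{\rho,i}$. A concept whose first index is not $n$ errs on all of them.

Fix a proper $(\varepsilon,\delta)$-private learner. If two experiments are connected by $b$ applications of Definition 2.1, the probabilities $p,p'$ of an event in them satisfy
$$p'\le e^{b\varepsilon}(p+\delta/\varepsilon).\tag{10}$$
It suffices to prove the two terms of the bound separately.

### D.1 The Term $d\log^2T/\varepsilon$

Let $n=\lfloor T^{1/10}\rfloor$ and $b=\lfloor(\ln n)/\varepsilon\rfloor$. By assumption, $n$ exceeds a large constant times $d/\varepsilon$. We omit the superscript $n$ from the examples.

The adversary treats the rows $\rho\in[d-1]$ in turn. In row $\rho$ it keeps a set $J$ of unused indices, initially $[n-1]$. For $\ell=n-1,\dots,2$ it runs a *stage*, which starts with $|J|=\ell$ and removes one index from $J$. A stage consists of $n^3$ blocks of $n^4$ rounds. All stages together take at most $dn^8\le T$ rounds, and any remaining rounds present $z_{1,n}$. In each row some index is never presented, so the stream is realizable.

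We construct the stages in order. Suppose the earlier ones have been defined. A *filler* is an example $z_{\rho,i}$ with $i$ drawn afresh and uniformly from $[n]\setminus J$. Let $\mathcal B_0$ be the adversary that runs the earlier stages and presents only fillers in this one.

**Choosing a time.** Call $i\in J$ *frequent* in a block if at least $n^4/(2\ell)$ outputs in that block misclassify $z_{\rho,i}$. Let $E_j$ be the event that some $i\in J$ is frequent in block $j$ and in no later block of the stage. Each index witnesses at most one of these events, so at most $n$ of them occur. We can therefore fix $j$ with
$$\Pr_{\mathcal B_0}[E_j]\le n^{-2}.$$

If no index is frequent in block $j$, then at least half of its outputs are correct on all $z_{\rho,i}$ with $i\in J$. By properness, each such output errs on a filler with probability at least $1/n$. If this situation has probability at least $1/8$, then $\mathcal B_0$ already forces $n^3/16=\Omega(d\log^2T/\varepsilon)$ expected mistakes, and we are done. So assume its probability is below $1/8$.

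**The attack.** For $1\le r\le b$, the adversary $\mathcal B_r$ follows $\mathcal B_0$ through block $j$. It then picks the index $i^\star\in J$ whose example was misclassified by the most outputs in that block.

In each later round of the stage, it computes the conditional probability $p_t$ that $h_t$ misclassifies $z_{\rho,i^\star}$, given all earlier inputs and outputs. If $p_t\ge1/(8\ell)$, it replaces the filler by $z_{\rho,i^\star}$. After $r$ replacements it presents only fillers.

The adversaries $\mathcal B_{r-1}$ and $\mathcal B_r$ are the two sides of one privacy game. Its challenge is the $r$-th replacement, or a trivial challenge if that replacement never occurs. Before the challenge the adversary knows all the inputs, and afterwards it does not need the hidden bit. By (10),
$$\Pr_{\mathcal B_b}[E_j]\le n(n^{-2}+\delta/\varepsilon)\le1/8.$$

**Counting mistakes.** Run $\mathcal B_b$. In a block after $j$, count the rounds in which $p_t<1/(8\ell)$ and $h_t$ misclassifies $z_{\rho,i^\star}$. This count is stochastically dominated by $\mathrm{Bin}(n^4,1/(8\ell))$. By a Chernoff bound and a union bound, it is below $n^4/(4\ell)$ in every such block, except with probability $n^3e^{-n^3/24}\le1/8$.

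Suppose this holds, that $i^\star$ is frequent in block $j$, and that fewer than $b$ replacements are made. Then fewer than $b\le n^4/(4\ell)$ later rounds of the stage have $p_t\ge1/(8\ell)$. So $i^\star$ is frequent in no later block, and $E_j$ occurs. It follows that all $b$ replacements are made with probability at least $1-3/8$.

Each replacement causes a mistake with conditional probability at least $1/(8\ell)$. The stage therefore contributes at least $b/(16\ell)$ expected mistakes.

We adopt $\mathcal B_b$ for this stage, remove $i^\star$ from $J$, and continue. Later stages do not affect earlier mistakes, so the total is at least
$$(d-1)\sum_{\ell=2}^{n-1}\frac b{16\ell}=\Omega\!\left(\frac{d\log^2T}\varepsilon\right).$$

### D.2 The Term $\log(1/\delta)/\varepsilon$

This is a standard packing argument. Let $b=\min\{T,\lfloor\ln(1/\delta)/(2\varepsilon)\rfloor\}$. For $n\ge2$, let $G_n$ be the event that one of the first $b$ outputs has first index $n$. On any fixed stream, $\sum_n\Pr[G_n]\le b$. Hence some $n$ has $\Pr[G_n]\le e^{-b\varepsilon}/4$.

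Replace the first $b$ examples by $z^n_{1,1}$. By (10), $G_n$ now has probability at most $1/4+\sqrt\delta/\varepsilon\le1/2$. The first $b$ outputs do not depend on later examples, so the same bound holds for the realizable stream that repeats $z^n_{1,1}$ throughout. When $G_n$ fails, the learner errs in each of the first $b$ rounds. It therefore makes at least $b/2$ mistakes in expectation. ∎
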